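\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\eqd}{\overset{\mathrm{law}}{=}}
\DeclareMathOperator{\med}{med}

\title{On the Recoverability of Causal Relations under Aggregation:\\ A Short Proof by Medians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bulk expression measurement is a sum over cells, and a structural equation that holds in each cell need not hold for the sums. Luo, Sun and Zhang characterized when additive noise and post-nonlinear models survive linear aggregation, and showed that their mechanisms must then be affine. Their argument applies a functional-equation reduction once for each mechanism, and leaves the analytic step to the classical theorem on measurable additive functions. We give a self-contained proof of about ten lines that covers every measurable structural equation at once. After an affine function is subtracted, the mechanism becomes periodic. Translating a uniformly distributed input then adds a constant to the output without changing its law, and comparing medians shows that the constant is zero. The statements for both model families follow by substitution. The same comparison also applies when consistency holds only almost surely.
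\end{abstract}

\section{Introduction}

Genes regulate one another inside individual cells, whereas a bulk assay reports one pooled value per gene. To read a causal model fitted to bulk data as a statement about cells, one needs to know which structural equations survive the pooling.

Luo, Sun and Zhang~\cite{luo} answered this question for the additive noise model (ANM) $Y=f(X)+\eps$ and the post-nonlinear model (PNL) $Y=f_2(f_1(X)+\eps)$. Their main result has two layers. Theorem~4.3 of~\cite{luo} expresses functional-form consistency under a linear aggregation as a functional equation, one for each family. Corollaries~4.4 and~4.5 solve these equations: if at least two cells contribute to the aggregate, then $f$, $f_1$ and $f_2$ are affine.

The difficulty lies in the second layer, because the mechanisms $f$ and $f_1$ are only assumed measurable. One can neither differentiate them nor take their expectations. The proof in~\cite{luo} passes to an auxiliary function that satisfies Cauchy's equation, and then cites the theorem that its measurable solutions are linear.

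We avoid that theorem by using a statistic that every real random variable has. Let $r$ be the structural equation minus its affine interpolant. Consistency makes $r$ additive and periodic, so for $U$ uniform on a unit cube and any fixed $t$,
\begin{equation}\label{eq:idea}
  r(U)+r(t)=r(U+t)\eqd r(U).
\end{equation}
The medians of the two ends differ by $r(t)$, and therefore $r(t)=0$.

\medskip\noindent\textbf{Contributions.}
We prove both layers of the main result of~\cite{luo} under its original hypotheses. The only measure-theoretic inputs are that translation modulo one preserves the uniform distribution and that medians exist. The proof treats arbitrary measurable structural equations with any number of causes, and assumes nothing about the form of the aggregated equation. A separate proposition, not needed for the main result, extends it to almost-sure consistency.

\section{Related Work}

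The result belongs both to the study of aggregated causal models and to the theory of functional equations.

\medskip\noindent\textbf{Causal aggregation.}
Averaging has been shown to give exact transformations for certain linear structural equation models~\cite{rubenstein}. For temporal aggregation, functional and conditional-independence consistency were formulated by Fan, Gong and Zhang~\cite{fan}, who allow the aggregated model to have a new noise variable. We use the formulation of~\cite{luo}, in which the aggregated model must use the aggregate of the original noise.

\medskip\noindent\textbf{Regularity-based proofs.}
That measurable additive functions are linear goes back to Fr\'echet~\cite{frechet}, Sierpi\'nski~\cite{sierpinski} and Banach~\cite{banach}. Reem~\cite{reem} surveys the history and treats the related equations of Jensen and Pexider. The usual proofs obtain continuity from Lusin's theorem, or local boundedness from Steinhaus's theorem, and finish with homogeneity over the rationals. Equations that hold only almost everywhere were treated by Jurkat~\cite{jurkat} and de~Bruijn~\cite{debruijn}.

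\medskip\noindent\textbf{Integration-based proofs} are the closest to ours. Shapiro~\cite{shapiro} gave a very short argument for locally integrable functions, and Kac~\cite{kac} handled measurable ones by integrating a complex exponential. The shortest earlier proof that we know for the measurable case is due to Alexiewicz and Orlicz~\cite{ao}. They subtract a linear function to obtain a periodic remainder $r$ and compare the integrals of $1/(1+|r(x)|)$ and $1/(1+|r(2x)|)$ over a period. This gives $r=0$ almost everywhere, and a further step removes the exceptional set. Reem~\cite[Remark~3.3]{reem} proves the locally integrable case in $\R^d$ by what amounts to taking expectations in Eq.~\ref{eq:idea}. Without integrability, assuming only that $e^{ir}$ is measurable, he uses a longer argument that finds a rational $\alpha>0$ with $\int e^{i\alpha r}\neq0$~\cite[Lemma~3.2]{reem}.

\medskip\noindent\textbf{Probabilistic proofs} have been based on Bernstein's characterization of the Gaussian distribution~\cite{smirnov} and on Brownian martingales~\cite{mania}.

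\medskip
In summary, the periodic remainder is borrowed from~\cite{ao,reem}, and the comparison with a translate from~\cite{shapiro,reem}. Our change is to use the median in place of the mean, which makes the measurable case as short as the integrable one. The underlying fact, that no probability law on $\R$ is invariant under a nonzero shift, is standard, and its use for Cauchy's equation may be folklore. Our contribution is the resulting proof of the recoverability theorem.

\section{Recoverability of Causal Relation}

We first characterize consistency for a general structural equation, and then read off the results of~\cite{luo}.

\subsection{Problem formulation}

Write the structural equation as $Y=\Phi(V)$, where $V\in\R^d$ lists the causes and the noise, and $\Phi:\R^d\to\R$ is Lebesgue measurable. For ANM and PNL, $d=2$ and $V=(X,\eps)$ with $X\indep\eps$. A bulk sample consists of $m$ i.i.d.\ cells indexed by $K=\{1,\dots,m\}$. We write $x_K=(x_j)_{j\in K}$, and we denote by $F,F_1,F_2$ the maps that apply $f,f_1,f_2$ to each entry.

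\begin{definition}[Linear aggregation]
A \emph{linear aggregation} is a map $g(u_K)=\sum_{j=1}^m w_ju_j$ with fixed real weights. It is \emph{non-degenerate} if at least two weights are nonzero. We put $W=\sum_j w_j$ and $\bar X=g(X_K)$, and define the other aggregates likewise.
\end{definition}

The weights may have either sign, and $W$ may be zero.

\subsection{Functional-form consistency under aggregation}

\begin{definition}[Functional-form consistency {\cite[Definition~4.1]{luo}}]\label{def:cons}
The function $\Phi$ is \emph{consistent} under $g$ if some function $h:\R^d\to\R$ satisfies $\bar Y=h(\bar V)$, that is,
\begin{equation}\label{eq:cons}
  \sum_{j=1}^m w_j\Phi(v_j)=h\Big(\sum_{j=1}^m w_jv_j\Big)
\end{equation}
for all $v_1,\dots,v_m\in\R^d$.
\end{definition}

As in the proofs of~\cite{luo}, the identity is required at all inputs. No regularity is imposed on $h$.

\begin{restatable}[Consistent structural equations]{theorem}{MAIN}\label{thm:main}
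A measurable function $\Phi:\R^d\to\R$ is consistent under a non-degenerate linear aggregation if and only if it is affine.
\end{restatable}

The reason is that a given change in the aggregate input can be produced by either of two cells. The response of the first cell must then match that of the second, so it cannot depend on the state of the first cell. This leads to Eq.~\ref{eq:idea}. The full proof is in Appendix~\ref{app:main}.

The next two statements contain Theorem~4.3(i) with Corollary~4.4, and Theorem~4.3(ii) with Corollary~4.5, of~\cite{luo}.

\begin{restatable}[ANM]{corollary}{ANM}\label{cor:anm}
Let $g$ be a linear aggregation and let $f$ be measurable. The model $Y=f(X)+\eps$ is consistent under $g$ if and only if some function $h_1$ satisfies
\[
  g(F(x_K))=h_1(g(x_K))\qquad\text{for all }x_K.
\]
In that case $\bar Y=h_1(\bar X)+\bar\eps$ with $\bar X\indep\bar\eps$. For non-degenerate $g$, this happens exactly when $f$ is affine.
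\end{restatable}

\begin{restatable}[PNL]{corollary}{PNL}\label{cor:pnl}
Let $g$ be a linear aggregation, let $f_1$ be measurable, and let $f_2$ be invertible and smooth. The model $Y=f_2(f_1(X)+\eps)$ is consistent under $g$ if and only if some function $h_1$ and some invertible smooth function $h_2$ satisfy
\[
  g\big(F_2(F_1(x_K)+\eps_K)\big)=h_2\big(h_1(g(x_K))+g(\eps_K)\big)
  \qquad\text{for all }x_K,\eps_K.
\]
In that case $\bar Y=h_2(h_1(\bar X)+\bar\eps)$ with $\bar X\indep\bar\eps$. For non-degenerate $g$, this happens exactly when $f_1$ and $f_2$ are affine.
\end{restatable}

Here ``smooth'' means $C^k$ for any fixed $0\le k\le\infty$, and ``invertible'' may be read throughout as injective or as bijective. Each corollary uses Theorem~\ref{thm:main} once, on the whole structural equation. The substitutions are carried out in Appendices~\ref{app:anm} and~\ref{app:pnl}.

Two variations in the wording of~\cite{luo} are also covered. First, the proof of Theorem~4.3 there takes consistency to mean that $h$ itself has ANM or PNL form. The displayed equations restate that requirement (after cancelling $g(\eps_K)$ for ANM), so the corollaries show that it is equivalent to Definition~\ref{def:cons}. Second, that theorem displays only the additivity of $g$, and its proof also uses measurability. Such a map $g:\R^m\to\R$ is itself consistent under the sum of two cells and has $g(0)=0$. By Theorem~\ref{thm:main}, it is a weighted sum.

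\subsection{Almost-sure consistency}

Expression levels are nonnegative and noise may be bounded, so it is natural to require $\bar Y=h(\bar V)$ only with probability one. Some assumption on the distribution is then necessary. For example, if $X$ takes values in $\{0,1,3\}$, then $X_1+X_2$ determines the unordered pair of summands, and hence determines $f(X_1)+f(X_2)$ for every $f$.

\begin{restatable}{proposition}{ALMOST}\label{prop:as}
Let $g$ be a non-degenerate linear aggregation, and let $V$ have a density that is positive on a connected open set $\Omega\subseteq\R^d$. If $\Phi$ is measurable and $\bar Y=h(\bar V)$ almost surely for some $h$, then $\Phi$ agrees with an affine function almost everywhere on $\Omega$.
\end{restatable}

Medians are unaffected by null sets, so the same comparison can be made on a small cube inside $\Omega$. Appendix~\ref{app:as} gives the details.

\section{Conclusion}

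The affine restriction found by Luo, Sun and Zhang follows from comparing two configurations of cells and then two medians. The argument makes no use of how the noise enters, so the restriction holds for every measurable structural equation. Appendix~\ref{app:disc} compares the proof with earlier ones and describes its scope.

\appendix

\section{Proof for Functional-form Consistency}

We use two elementary facts.
\begin{itemize}
\item[(a)] If $U$ is uniform on $[0,1)^d$, then so is $(U+t)\bmod 1$ for each $t\in\R^d$. Indeed, this map cuts the cube into at most $2^d$ boxes and rearranges them by translations. (We take $U$ to be the identity on the cube with Lebesgue measure, so Lebesgue measurable functions of $U$ are random variables.)
\item[(b)] For a real random variable $Z$, let $\med Z=\inf\{z:P(Z\le z)\ge\frac12\}$. This is finite because the distribution function has limits $0$ and $1$. By its definition it depends only on the law of $Z$, and $\med(Z+c)=\med Z+c$.
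\end{itemize}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\MAIN*

\begin{proof}
\textbf{(`$\Leftarrow$' direction)} If $\Phi(v)=a\cdot v+b$, take $h(s)=a\cdot s+bW$.

\smallskip\noindent
\textbf{(`$\Rightarrow$' direction)} Subtract from $\Phi$ the affine function that agrees with it at $0$ and at the standard basis vectors $e_1,\dots,e_d$. The remainder $r$ vanishes at these points, and it is consistent because it is a difference of consistent functions.

Number the cells so that $w_1w_2\ne0$, and put $\lambda=w_1/w_2$. The configurations $(v+t,0,0,\dots,0)$ and $(v,\lambda t,0,\dots,0)$ have the same aggregate, so
\[
  w_1r(v+t)=w_1r(v)+w_2r(\lambda t).
\]
Setting $v=0$ identifies the last term as $w_1r(t)$. Hence $r(v+t)=r(v)+r(t)$, and in particular each $e_i$ is a period of $r$. For $U$ uniform on $[0,1)^d$ and any $t\in\R^d$, fact~(a) now gives
\[
  r(U)+r(t)=r(U+t)=r\big((U+t)\bmod 1\big)\eqd r(U).
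\]
Taking medians yields $r(t)=0$. Thus $\Phi$ is affine.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:anm}}\label{app:anm}

\ANM*

\begin{proof}
By linearity, $g(y_K)=g(F(x_K))+g(\eps_K)$. If the model is consistent, set $\eps_K=0$ to obtain the equation with $h_1=h(\cdot,0)$. Conversely, the equation gives $\bar Y=h_1(\bar X)+\bar\eps$, and hence consistency. Since the cells are independent and $X\indep\eps$, we have $X_K\indep\eps_K$, so $\bar X\indep\bar\eps$. The last assertion is Theorem~\ref{thm:main} for $\Phi(x,\eps)=f(x)+\eps$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:pnl}}\label{app:pnl}

\PNL*

\begin{proof}
\textbf{(`$\Leftarrow$' direction)} The equation says that $\bar Y=h_2(h_1(\bar X)+\bar\eps)$, which gives consistency. Independence follows as for ANM.

\smallskip\noindent
\textbf{(`$\Rightarrow$' direction)} Suppose first that $g$ is non-degenerate. The structural equation is measurable because $f_2$ is continuous, so Theorem~\ref{thm:main} gives
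\[
  f_2(f_1(x)+\eps)=ax+b\eps+c\qquad\text{for all }x,\eps.
\]
Setting $x=0$ shows that $f_2(z)=bz+\delta$ for a constant $\delta$, and $b\neq0$ by invertibility. Setting $\eps=0$ then shows that $f_1(x)=(ax+c-\delta)/b$. So both functions are affine. For any affine $f_i(s)=\alpha_is+\beta_i$ with $\alpha_2\ne0$, the required equation holds with $h_i(s)=\alpha_is+\beta_iW$. This also proves the last assertion.

If $g$ has a single nonzero weight $w$, take $h_i(s)=wf_i(s/w)$. If $g=0$, take $h_i(s)=s$. In each case $h_2$ is invertible and smooth.
\end{proof}

\section{Proof for Almost-sure Consistency}\label{app:as}

\ALMOST*

\begin{proof}
By positivity of the density, Eq.~\ref{eq:cons} holds Lebesgue-almost everywhere on $\Omega^m$. Take $w_1w_2\neq0$ and $\lambda=w_1/w_2$ as before, fix $p\in\Omega$, and put
\[
  Q=p+[-\eta/2,\eta/2)^d,\qquad T=[-\eta,\eta]^d,\qquad B=Q+T.
\]
Choose $\eta>0$ so small that $B+T$ and $B-\lambda T$ lie in $\Omega$.

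Fix $t\in T$. For almost every $(v_1,\dots,v_m)\in B^m$, Eq.~\ref{eq:cons} holds both at that configuration and at $(v_1+t,v_2-\lambda t,v_3,\dots,v_m)$. The two have the same aggregate, so
\[
  w_1\big[\Phi(v_1+t)-\Phi(v_1)\big]=w_2\big[\Phi(v_2)-\Phi(v_2-\lambda t)\big].
\]
By Fubini's theorem we can fix $v_2,\dots,v_m$ so that this holds for almost every $v_1\in B$. Thus, for every $t\in T$, the increment $\Phi(v+t)-\Phi(v)$ is almost everywhere constant on $B$.

Subtract from $\Phi$ the linear function with the same increments at $t=\eta e_1,\dots,\eta e_d$. The remainder $r$ satisfies, for every $t\in T$,
\[
  r(v+t)=r(v)+c(t)\quad\text{for almost every }v\in B,
  \qquad\text{where } c(\eta e_i)=0 .
\]
Let $\pi(v)\in Q$ be the representative of $v$ modulo $\eta\mathbb Z^d$. A point $v\in B$ is joined to $\pi(v)$ within $B$ by at most $d$ steps $\pm\eta e_i$, so $r=r\circ\pi$ almost everywhere on $B$. For $U$ uniform on $Q$ and $t\in T$, it follows that
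\[
  r(U)+c(t)=r(U+t)=r(\pi(U+t))\quad\text{almost surely}.
\]
By fact~(a), rescaled, $\pi(U+t)$ is uniform on $Q$. Taking medians gives $c(t)=0$ for every $t\in T$.

Since $Q-Q\subseteq T$, Fubini's theorem and the substitution $u=v+t$ give $r(u)=r(v)$ for almost every $(u,v)\in Q^2$. So $r$ is almost everywhere constant on $Q$, and $\Phi$ agrees almost everywhere near $p$ with an affine function $A_p$. Two affine functions that agree almost everywhere on a nonempty open set are equal. Hence $p\mapsto A_p$ is locally constant, and it is constant because $\Omega$ is connected.
\end{proof}

\section{Limitations and Discussion}\label{app:disc}

\subsection{Discussion}

The shortest complete earlier route that we know is the reduction in~\cite{luo} followed by the regularity proof of Alexiewicz and Orlicz~\cite{ao}. The present proof shortens each of its three stages.
\begin{itemize}
\item \emph{Reduction.} The earlier route normalizes the aggregated function $h$, proves it additive, proves it measurable, and transfers the conclusion back to $f$. Here one comparison of two configurations eliminates $h$.
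\item \emph{Regularity.} The earlier route needs a bounded transform, an integral identity under doubling, a deduction that the remainder vanishes almost everywhere, and the removal of the null set. Here one comparison of medians gives $r(t)=0$ directly at every $t$. Unlike the proofs through Lusin's or Steinhaus's theorem, it needs no continuity or rational approximation.
\item \emph{Model families.} For PNL, the earlier route sets up and solves one aggregation equation for $f_2$ and another for $f_1$. Here the theorem is applied once, and both functions are read off the coordinate axes.
\end{itemize}
Neither hypothesis of Theorem~\ref{thm:main} can be dropped. With at most one nonzero weight, every function is consistent. Without measurability, Hamel's nonlinear additive functions~\cite{hamel} are consistent under summation.

\subsection{Limitations}

As in~\cite{luo}, recoverability means that the aggregates satisfy a model of the same family with independent noise. Determining the causal direction from their distribution also requires that model to be identifiable, which fails in the linear Gaussian case. We do not treat nonlinear aggregation, or the weaker consistency notion of~\cite{fan}. The conditional-independence criterion in~\cite[Theorem~4.6]{luo} is a separate result whose proof is already a single conditioning step, and we claim no simplification of it.

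\end{document}
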